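# On the rate of convergence of the auxiliary principle algorithm for generalized nonlinear variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auxiliary principle algorithm for generalized nonlinear variational-like inequalities that are $m$-strongly monotone and $L$-Lipschitz. The auxiliary function is any $\mu$-strongly convex $C^1$ function, and the step is any constant in $(0,2\mu m/L^2)$. In a reflexive Banach space the problem is uniquely solvable and the error of the $n$th iterate is $o(n^{-1/2})$, without additivity of the kernel $\eta$. Additivity raises the exponent, and in a Hilbert space it gives the error $o(n^{-(1+m/L)/2})$. We show that the exponent $1/2$ is optimal, that $(1+m/L)/2$ is optimal when $m<L$, and that the same holds for their analogues for auxiliary functions with Hölder derivative. For classical finite-dimensional problems whose iterates stay in the relative interior of the constraint set, the error is $o(1/n)$.

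*2020 Mathematics Subject Classification.* 47J20, 49J40, 65K15.

*Key words and phrases.* Variational-like inequality, auxiliary principle, Bregman distance, last iterate, optimal exponent.

## 1. Introduction

In a variational-like inequality a kernel $\eta(v,u)$ takes the place of the difference $v-u$. Such problems are usually solved by the auxiliary principle of Glowinski-Lions-Trémolières [10] and Cohen [6]; see Ansari-Yao [1], Ding [7] and Liu-Chen-Ume-Kang [11]. Zhang-Liu-Kang [16, Theorem 4.1] proved that this method converges strongly in reflexive Banach spaces for every strongly convex auxiliary function $h$ with continuous derivative. They assume that a solution exists and that $\eta$ is additive, and they give no rate. Their linear rate in Hilbert spaces [16, Theorem 5.1] needs a Lipschitz derivative $h'$ and further restrictions on the constants.

Related convergence theorems are due to Mastroeni [12] for equilibrium problems and to Bùi-Combettes [4] for monotone inclusions. Muu-Quoc [14] obtained linear convergence for quadratic $h$. For general $h$, the closest work known to us is that of Azizian-Iutzeler-Malick-Mertikopoulos [2]. They treat classical finite-dimensional problems under local assumptions, and they also cover extragradient variants. If the Bregman distance from the solution $u$ to $x$ is $O(\|x-u\|^{1+\nu})$ with $-1<\nu<1$, their Theorem 1 yields $\|u_n-u\|=O(n^{-r(\nu,0)})$, where we write
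$$r(\nu,\delta)=\frac{1+\nu}{2(1-\nu)}+\frac\delta2 .$$
They point out [2, Remark 2] that the passage from the Bregman distance to the norm may lose information. They obtain the exponent $r(\nu,1)$ when the Bregman distance has a matching lower bound.

In this paper we determine how much is lost. We keep the algorithm and the step range of [16, Theorem 4.1], together with its convexity, Lipschitz and strong monotonicity assumptions. We prove that a solution exists and that the error is $o(n^{-(1+\delta)/2})$. Under the one-sided growth condition above the error is $O(n^{-r(\nu,\delta)})$. The gain $\delta$ is as follows, with $K\ge2$ the constant in (8).

| Setting | Gain $\delta$ | Optimal? |
|---|---|---|
| Reflexive Banach space, $\eta$ skew | $0$ | yes, for $0\le\nu<1$ |
| Reflexive Banach space, $\eta$ additive | $1/(2K-1)$ | exact value not determined |
| Hilbert space, $\eta$ additive | $m/L$ | yes, for $0\le\nu<1$ and $m<L$ |
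| Classical problem, finite dimension, iterates in the relative interior | $1$ | yes |

Thus additivity is not needed for convergence, and in Hilbert spaces it improves the worst-case exponent by exactly $m/(2L)$. The existence theorem and the bound with $\delta=0$ adapt known arguments [2, 3]. The new results are the three positive gains, each of which improves the general norm bound of [2] for this algorithm, and the matching examples.

## 2. Preliminaries

Let $B$ be a real reflexive Banach space and $D\subset B$ a closed convex set with more than one point. Let $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, $g:D\to B$ and $w^*\in B^*$ be given. The generalized nonlinear variational-like inequality problem (GNVLIP) of [16] asks for $u\in D$ with
$$a(u,v-u)+b(gu,v)-b(gu,u)\ge\langle N(Tu,Au)-w^*,\eta(v,u)\rangle,\quad\forall v\in D.\tag{1}$$
Put $Sx=w^*-N(Tx,Ax)$.

**Assumption 2.1.** There are constants $\alpha,\beta,\gamma,\theta,\xi,\ell\ge0$ and $m_0\in\mathbb R$ with the following properties.

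(a) The form $a$ is bilinear on $B$, $a(x,x)\ge\alpha\|x\|^2$ and $|a(x,y)|\le\beta\|x\|\|y\|$.

(b) The function $b:B\times D\to\mathbb R$ is linear in the first argument, and $|b(y,v)-b(y,w)|\le\gamma\|y\|\|v-w\|$. Each $b(gx,\cdot)$ is convex, and $g$ is $\theta$-Lipschitz.

(c) The kernel is skew, $\eta(v,w)=-\eta(w,v)$, and $\|\eta(v,w)\|\le\xi\|v-w\|$. Each function $v\mapsto\langle Sx,\eta(v,w)\rangle$ is convex and lower semicontinuous.

(d) The mapping $S$ is $\ell$-Lipschitz, and $\langle Sx-Sy,\eta(x,y)\rangle\ge m_0\|x-y\|^2$.

(e) $m:=\alpha+m_0-\gamma\theta>0$.

We put $L=\beta+\gamma\theta+\ell\xi$. The kernel is *additive* if $\eta(x,y)=\eta(x,z)+\eta(z,y)$ for all $x,y,z\in D$.

**Remark 2.1.** The hypotheses of [16, Theorem 4.1] give Assumption 2.1 with $m_0=t-s$ and $\ell=\tau\sigma_1+\delta\sigma_2$, in the notation of that paper. Its step condition (g) is then $0<\rho<2\mu m/L^2$. Here we follow the proof in [16], which applies the conditions on $a$ and $b$ to differences and uses $t-s$ where (g) is printed with $t+s$.

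For $x,w,v\in D$ define
$$G(x;w,v)=a(x,v-w)+b(gx,v)-b(gx,w)+\langle Sx,\eta(v,w)\rangle .$$
Then (1) says that $G(u;u,v)\ge0$ for all $v\in D$. By Assumption 2.1, $G(x;w,v)$ is skew in $(w,v)$, is convex and lower semicontinuous in $v$, and satisfies
$$|G(x;w,v)-G(y;w,v)|\le L\|x-y\|\|v-w\|,\tag{2}$$
$$G(x;x,y)+G(y;y,x)\le-m\|x-y\|^2 .\tag{3}$$
In particular $m\le L$. If $\eta$ is additive, then also
$$G(x;w,v)=G(x;w,z)+G(x;z,v).\tag{4}$$
We call the problem *classical* if $G(x;w,v)=\langle\Phi x,v-w\rangle$ for some $\Phi:D\to B^*$, and $\eta(v,w)=v-w$.

**Assumption 2.2.** We are given $h:D\to\mathbb R$, a set $D_0\subset D$, a mapping $h':D_0\to B^*$ and $\mu>0$ such that
$$V(v,x):=h(v)-h(x)-\langle h'(x),v-x\rangle\ge\frac\mu2\|v-x\|^2,\quad\forall x\in D_0,\ v\in D .$$

We call $h$ *regular* if $D_0=D$ and $h'$ is continuous, as in [16]. Allowing $D_0\neq D$ admits functions such as the entropy on a simplex. Both assumptions are in force throughout.

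**Lemma 2.1** ([8]). *Let $C(v)\subset D$, $v\in D$, be weakly compact sets such that $\operatorname{co}\{v_1,\dots,v_k\}\subset\bigcup_iC(v_i)$ for all $v_1,\dots,v_k\in D$. Then $\bigcap_{v\in D}C(v)\ne\emptyset$.*

## 3. Existence and uniqueness for GNVLIP (1) and the auxiliary problem

Given $x\in D_0$ and $\rho>0$, the auxiliary problem is to find $w\in D_0$ with
$$\langle h'(w)-h'(x),v-w\rangle+\rho G(x;w,v)\ge0,\quad\forall v\in D.\tag{5}$$
The following proof is the standard one for equilibrium problems; compare [3] and [16, Theorem 3.1].

**Theorem 3.1.** *GNVLIP (1) has a unique solution. If $h$ is regular, so does (5).*

*Proof.* Let $f(w,v)$ be $G(w;w,v)$ in the first case and the left side of (5) in the second. In both cases $f(w,w)=0$, the function $f(w,\cdot)$ is convex and lower semicontinuous, and
$$f(w,v)+f(v,w)\le-\varepsilon\|v-w\|^2$$
for some $\varepsilon>0$. This gives uniqueness. By skewness, (2) and the continuity of $h'$, the function $f(\cdot,v)$ is upper semicontinuous.

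Let $C(v)=\{w\in D:f(v,w)+\varepsilon\|v-w\|^2\le0\}$. This set is closed and convex. It is bounded because $f(v,\cdot)$ has a continuous affine minorant. If $w=\sum\lambda_iv_i$ is a convex combination, then $0\le\sum\lambda_if(w,v_i)$. So $f(w,v_i)\ge0$ for some $i$, and $w\in C(v_i)$.

Lemma 2.1 gives $w$ with $f(v,w)\le0$ for all $v$. For $v_t=w+t(v-w)$ with $0<t\le1$,
$$0=f(v_t,v_t)\le tf(v_t,v)+(1-t)f(v_t,w)\le tf(v_t,v).$$
Dividing by $t$ and letting $t\to0$ gives $f(w,v)\ge0$. □

**Algorithm 3.1** ([16]). *Choose $u_0\in D_0$. For $n\ge0$ let $u_{n+1}$ solve (5) with $x=u_n$.*

For regular $h$ the sequence is well defined. For other $h$ our statements concern any sequence generated in this way. From now on $u$ is the solution of (1), and
$$0<\rho<2\mu m/L^2.\tag{6}$$

## 4. Rate of convergence in reflexive Banach spaces

Put $q(v)=G(u;u,v)\ge0$, $q_k=q(u_k)$, $e_k=\|u_k-u\|$ and $V_k=V(u,u_k)$. For $k\ge1$ let
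$$Z_k=G(u_{k-1};u,u_k)+\rho^{-1}V(u_k,u_{k-1}).\tag{7}$$
We also set
$$c=m-\frac{\rho L^2}{2\mu}>0,\qquad K=\max\{2,L/c\}.\tag{8}$$

**Lemma 4.1.** (a) *$V_{k-1}-V_k\ge\rho Z_k$ and $Z_k\ge q_k+ce_k^2$.*

(b) *If $\eta$ is additive, then $Z_k\ge q_k+ce_{k-1}^2$, and*
$$\sum_{k=j+1}^iZ_k\le\sum_{k=j+1}^iG(u_{k-1};u,u_j),\quad0\le j<i.\tag{9}$$

(c) *Let $\eta$ be additive and $z_k=\sqrt{Z_k}$. If $1\le j<i$ and $z_j\le z_k$ for $j<k\le i$, then*
$$\sum_{k=j+1}^iz_k^2\le Kz_j\sum_{k=j+1}^iz_k.\tag{10}$$

*Proof.* The three-point identity [5] and (5) give
$$V(v,u_k)-V(v,u_{k-1})\le\rho G(u_{k-1};u_k,v)-V(u_k,u_{k-1}),\quad\forall v\in D.\tag{11}$$
Taking $v=u$ proves the first claim of (a).

Let $d_k=\|u_k-u_{k-1}\|$. By (3), $G(x;u,x)\ge q(x)+m\|x-u\|^2$. So (2) gives
$$G(u_{k-1};u,u_k)\ge q_k+me_k^2-Ld_ke_k .$$
Since $V(u_k,u_{k-1})\ge\mu d_k^2/2$, Young's inequality completes (a).

Under (4), the difference $G(u_{k-1};u,u_k)-q_k$ equals
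$$[G(u_{k-1};u,u_{k-1})-q_{k-1}]+[G(u_{k-1};u_{k-1},u_k)-G(u;u_{k-1},u_k)].$$
This is at least $me_{k-1}^2-Le_{k-1}d_k$, and Young's inequality gives the first claim of (b). Also, the right side of (11) now equals $\rho(G(u_{k-1};u,v)-Z_k)$. Summing (11) with $v=u_j$ gives (9).

For (c), put $y=\sqrt c\,e_j\le z_j$. By (2), (a) and (b),
$$G(u_{k-1};u,u_j)\le q_j+Le_{k-1}e_j\le z_j^2-y^2+Kz_ky\le Kz_jz_k,$$
because $z_j^2-y^2\le2z_k(z_j-y)$. Now apply (9). □

By (a), $\sum e_k^2<\infty$, so $u_n\to u$.

**Definition 4.1.** The sequence $\{u_n\}$ has *gain* $\delta\in[0,1]$ if there is a constant $C$ such that
$$Z_n\le Cl^{-\delta}\sum_{k=n-l+1}^nZ_k,\quad1\le l\le n .$$

**Lemma 4.2.** *Suppose that $\{u_n\}$ has gain $\delta$.*

(a) *$e_n=o(n^{-\delta/2})$.*

(b) *If $h$ is regular, then $e_n=o(n^{-(1+\delta)/2})$.*

(c) *If $-1<\nu<1$ and $V(u,x)=O(\|x-u\|^{1+\nu})$ as $x\to u$ in $D_0$, then $e_n=O(n^{-r(\nu,\delta)})$.*

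The hypothesis of (c) holds, in particular, when $h$ is regular and $h'$ is $\nu$-Hölder near $u$.

*Proof.* Take $l=\lfloor n/2\rfloor$. Lemma 4.1(a) gives
$$e_n^2\le C'n^{-\delta}(V_{n-l}-V_n).\tag{12}$$
Since $\{V_n\}$ decreases to a limit, (a) follows.

Suppose that $V_k\le\varepsilon e_k^{1+\nu}$ for $k\ge n$. Then
$$V_n\ge\rho c\sum_{k=n+1}^{2n}e_k^2\ge\rho cn(V_{2n}/\varepsilon)^{2/(1+\nu)} .$$
Hence $y_n=n^{(1+\nu)/(1-\nu)}V_n$ satisfies $y_{2n}\le C''\varepsilon\,y_n^{(1+\nu)/2}$. So $y_n$ is bounded along powers of two. As $V_n$ is monotone, $y_n$ is bounded, and (12) gives (c).

For regular $h$ we have $V_k\le\langle h'(u_k)-h'(u),u_k-u\rangle=o(e_k)$. The same recursion with $\nu=0$ and $\varepsilon\to0$ gives $nV_n\to0$, and (b) follows. □

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 and condition (6) hold. Then $\{u_n\}$ converges strongly to the unique solution of GNVLIP (1), and it has gain $0$. If $\eta$ is additive, it has gain $1/(2K-1)$. In particular, for regular $h$,*
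$$\|u_n-u\|=o(n^{-1/2})\ \text{ in general},\qquad\|u_n-u\|=o(n^{-K/(2K-1)})\ \text{ for additive }\eta .$$

*Proof.* Only the additive case remains. We use (10) in the way a reverse Hölder inequality is used in Gehring's lemma [9].

Assume $z_n>0$, and put
$$y_t=z_{n-t}/z_n,\qquad E_t=\sum_{s<t}y_s^2,\qquad F_t=\sum_{s<t}y_s,$$
where the sums start at $s=0$. We show by induction that, for $1\le t<l$,
$$F_t\le E_t^K,\qquad y_t\ge E_t^{1-K}/K .$$
We have $F_1=E_1=1$. Suppose that the first inequality holds at $t$ and the second at all earlier indices. If $y_t\ge y_s$ for some $s<t$, the second holds at $t$, because $y_0=1$ and $E_t$ is nondecreasing. Otherwise (10) gives $E_t\le Ky_tF_t\le Ky_tE_t^K$, with the same conclusion. Consequently
$$E_{t+1}^K\ge E_t^K+KE_t^{K-1}y_t^2\ge F_t+y_t=F_{t+1},$$
which completes the induction.

It follows that
$$E_{t+1}^{2K-1}\ge E_t^{2K-1}+(2K-1)E_t^{2K-2}y_t^2\ge E_t^{2K-1}+1/K .$$
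Thus $E_l\ge(l/K)^{1/(2K-1)}\ge\frac12l^{1/(2K-1)}$. This is the required gain, with $C=2$. □

## 5. Rate of convergence in Hilbert and finite-dimensional spaces

We first factor the problem through a Hilbert space and pass to coordinates of Minty's type [13].

**Lemma 5.1.** *Let $B$ be a Hilbert space, $\eta$ additive and $\delta=m/L$. There are $\sqrt L$-Lipschitz mappings $X,Y:D\to B^3$, vanishing at $u$, such that*
$$G(x;u,v)=q(v)+\langle Yx,Xv\rangle,\qquad\langle Yx-Yy,Xx-Xy\rangle\ge m\|x-y\|^2.\tag{13}$$
*Moreover, with $P=(X+Y)/2$ and $Q=(X-Y)/2$, for all $x,y\in D$ and $w\in B^3$,*
$$\begin{aligned}\langle Yy,Xx\rangle+\frac L{4\delta}\|x-y\|^2-\delta\langle w,Yy+Xx\rangle+\frac{\delta(1+\delta)}2\|w\|^2\\ \ge\langle Py-w,Qy\rangle-\langle Px-w,Qx\rangle.\end{aligned}\tag{14}$$

*Proof.* Write $a(x,y)=\langle A_0x,y\rangle$ and $b(y,v)-b(y,u)=\langle y,j(v)\rangle$. Then $\|A_0\|\le\beta$ and $j$ is $\gamma$-Lipschitz. By additivity, $\eta(\cdot,u)$ is $\xi$-Lipschitz. We have
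$$G(x;u,v)-q(v)=\langle A_0(x-u),v-u\rangle+\langle gx-gu,j(v)\rangle+\langle Sx-Su,\eta(v,u)\rangle .$$
In each product, rescale the two factors so that their Lipschitz constants are equal, and discard products that vanish identically. The squared constants are $\beta$, $\gamma\theta$ and $\ell\xi$. The first factors form $Y$ and the second factors form $X$. The inequality in (13) is then (3), by (4).

Put $\Delta P=Py-Px$ and $\Delta Q=Qy-Qx$. Then
$$\|\Delta P\|^2+\|\Delta Q\|^2\le L\|x-y\|^2,\qquad\|\Delta P\|^2-\|\Delta Q\|^2\ge m\|x-y\|^2 .$$
Hence $\|\Delta Q\|^2\le k\|\Delta P\|^2$, where $k=(1-\delta)/(1+\delta)$. In particular $\|Qv\|^2\le k\|Pv\|^2$ for all $v\in D$.

Let $\bar P=(Px+Py)/2$ and $P'=\Delta P/2$, and define $\bar Q,Q'$ likewise. Then
$$Yy=(\bar P-Q')-(\bar Q-P'),\qquad Xx=(\bar P-Q')+(\bar Q-P').$$
In (14), replace $\frac L{4\delta}\|x-y\|^2$ by the smaller quantity $(\|P'\|^2+\|Q'\|^2)/\delta$. On expansion, the left side minus the right side becomes
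$$\begin{aligned}&\frac{2\delta}{1+\delta}\Big\|\bar P-\frac{1+\delta}2w-\frac{1+\delta}\delta Q'\Big\|^2+\frac1\delta\big[k\|P'\|^2-\|Q'\|^2\big]\\&\qquad+\big[k(\|\bar P\|^2+\|P'\|^2)-\|\bar Q\|^2-\|Q'\|^2\big].\end{aligned}$$
Each term is nonnegative, the last by the parallelogram law. □

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 and condition (6) hold, with $B$ a Hilbert space and $\eta$ additive. Then $\{u_n\}$ has gain $m/L$. In particular, for regular $h$,*
$$\|u_n-u\|=o\big(n^{-(1+m/L)/2}\big).$$

*Proof.* Let $\delta=m/L$ and fix $1\le l\le n$. Constants $C$ depend only on $K$. We count time backwards. Put $x_t=u_{n-t}$ and $\hat Z_t=Z_{n-t}$, write $X_t=Xx_t$, and define $Y_t,P_t,Q_t$ likewise. For $1\le t\le l$ let
$$E_t=\sum_{s=0}^{t-1}\hat Z_s,\qquad w_t=\frac1t\sum_{s=1}^tY_s .$$
By (6), $\mu/(2\rho)\ge L/(4\delta)$. So (7), (9) and (13) give
$$\hat Z_t\ge q(x_t)+\langle Y_{t+1},X_t\rangle+\frac L{4\delta}\|x_{t+1}-x_t\|^2,\qquad\frac{E_t}t\le q(x_t)+\langle w_t,X_t\rangle.\tag{15}$$
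By Lemma 4.1, the vectors $X,Y,P,Q$ with index $t$ or $t+1$ have squared norm at most $K\hat Z_t$. In particular $\|w_t\|^2\le KE_t/t$.

*Step 1.* We need a better bound for $w_t$. By (13), $\langle Y_s,X_s\rangle\ge\delta\|Y_s\|^2$. So (15) and Young's inequality give, for every $w$,
$$\hat Z_s\ge\delta\|Y_{s+1}\|^2-\delta\|Y_{s+1}-w\|^2-\langle w,X_{s+1}-X_s\rangle .$$
Summing over $0\le s<t$ with $w=w_t$, we get
$$\delta t\|w_t\|^2\le E_t+\langle w_t,X_t-X_0\rangle\le(1+2Kt^{-1/2})E_t.\tag{16}$$

*Step 2.* Define
$$\Psi_t=\langle P_t-w_t,Q_t\rangle,\qquad M_t=E_t-\frac\delta2t\|w_t\|^2-\Psi_t .$$
Since $w_{t+1}-w_t=(Y_{t+1}-w_t)/(t+1)$, we have
$$(t+1)\|w_{t+1}\|^2-t\|w_t\|^2=2\langle w_t,Y_{t+1}\rangle-\|w_t\|^2+\frac{\|Y_{t+1}-w_t\|^2}{t+1}.$$
Use this identity, both parts of (15), and (14) with $(x,y,w)=(x_t,x_{t+1},w_t)$. Dropping the term $(1-\delta)q(x_t)\ge0$, we find for $1\le t<l$
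$$\begin{aligned}M_{t+1}-\Big(1+\frac\delta t\Big)M_t&\ge\langle w_{t+1}-w_t,Q_{t+1}\rangle-\frac{\delta\|Y_{t+1}-w_t\|^2}{2(t+1)}+\frac\delta t\Psi_t\\&\ge-\frac Ct\Big(\hat Z_t+\frac{E_t}t\Big).\end{aligned}\tag{17}$$

*Step 3.* Let $t_0$ be a large integer depending only on $K$. The case $l\le t_0$ is trivial, so let $l>t_0$. Choose $\tau\in\{t_0,\dots,l\}$ maximizing $t^{-\delta}E_t$. Then $\tau^{-\delta}E_\tau\ge Z_n/t_0$, and we are done if $\tau=l$.

Otherwise $E_t\le(t/\tau)^\delta E_\tau$ for $\tau\le t\le l$. In particular $\hat Z_\tau\le E_\tau/\tau$, so $|\Psi_\tau|\le CE_\tau/\tau$. With (16) this gives $M_\tau\ge E_\tau/4$ for large $t_0$.

Let $\Pi_t=\prod_{s=\tau}^{t-1}(1+\delta/s)$, so that $\Pi_t\ge(t/\tau)^\delta$. By (17),
$$\frac{M_l}{\Pi_l}\ge\frac{E_\tau}4-C\sum_{t=\tau}^{l-1}\frac{\hat Z_t+E_t/t}{t\,\Pi_{t+1}}.$$
The indices $2^i\tau\le t<2^{i+1}\tau$ contribute at most $4\cdot2^{-i}E_\tau/\tau$ to the sum. For large $t_0$ the right side is therefore at least $E_\tau/8$. Finally $M_l\le E_l+|\Psi_l|\le CE_l$, and so
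$$CE_l\ge\frac18(l/\tau)^\delta E_\tau\ge\frac{l^\delta Z_n}{8t_0}.\qquad\square$$

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 and condition (6) hold. Suppose that $\dim B<\infty$, the problem is classical, and $u_n$ lies in the relative interior of $D$ for $n\ge1$. Then $\{u_n\}$ has gain $1$. In particular, the error is $o(1/n)$ for regular $h$, and it is $O(n^{-1/(1-\nu)})$ under the hypothesis of Lemma 4.2(c).*

*Proof.* After a translation we may replace $B$ by the span of $D-D$. Then $\Phi$ is $L$-Lipschitz by (2). At interior points (5) is an equality, and hence so is (11).

Suppose that $0<z_j\le z_k$ for $j<k\le i$ and that $z_i\ge2z_j$. Put
$$E=\sum_{k=j+1}^iz_k^2,\qquad W=\sum_{k=j+1}^i(\Phi u_{k-1}-\Phi u).$$
Summing (11) with $v=u_j$ and with $v=u_i$ gives
$$(i-j)q_j+\langle W,u_j-u\rangle\ge E\ge(i-j)q_i+\langle W,u_i-u\rangle.\tag{18}$$
Give $\mathbb R\times B$ the sum norm, and set $p_k=(q_k/z_k^2,\sqrt c\,(u_k-u)/z_k)$. These points lie in a fixed compact set. Consider the functional
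$$f(s,y)=(i-j)z_j^2s+z_j\langle W,y\rangle/\sqrt c .$$
By Lemma 4.1(b), $\|f\|\le KE$. By (18) and $q_i\ge0$, we have $f(p_j)\ge E$ and $f(p_i)\le(z_j/z_i)E\le E/2$. Hence $\|p_i-p_j\|\ge1/(2K)$.

Now suppose that $z_n>0$. Let $j_0=n$, and let $j_{s+1}$ be the largest $j\in[1,j_s)$ with $z_j\le z_{j_s}/2$, as long as one exists. By (10) we always have $z_{j+1}\le Kz_j$, so $z_{j_{s+1}}\ge z_{j_s}/(2K)$.

The preceding estimate applies to every pair of the selected indices. Their number is therefore at most a constant $M$ depending only on $K$ and $\dim B$. Thus $z_n\le2(2K)^Mz_j$ for $1\le j\le n$, which gives gain $1$. □

**Remark 5.1.** The interior condition holds for steep functions such as the entropy. It also holds for all large $n$ when $u$ is a relative interior point. In these cases Theorem 5.2 gives the rate of [2, Remark 2] for Algorithm 3.1 without a lower bound on the Bregman distance.

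The exponent cannot be improved. The one-dimensional examples of [2, Section 3] attain it for $-1<\nu\le0$. For $0<\nu<1$ take $D=\mathbb R$, $\Phi x=x$, $h(x)=x^2/2+|x|^{1+\nu}$, $\rho\le1$ and $u_0>0$. Then $y_n=h'(u_n)$ satisfies $y_n-y_{n+1}\asymp y_n^{1/\nu}$, so $u_n\asymp n^{-1/(1-\nu)}$.

## 6. Optimality of the exponents

We construct trajectories that spiral away from the solution for a long time. Let $H=\mathbb C\oplus L^2(\mathbb R)$, regarded as a real Hilbert space, and let $\mathcal C=\{(z,f)\in H:f\ge0\}$. For $0<\vartheta<\pi/2$ put
$$J(z,f)=(iz\tan\vartheta,0),\qquad F=I+J .$$
Then $\langle Fx,x\rangle=\|x\|^2$ and $\|F\|=1/\cos\vartheta$.

**Lemma 6.1.** *Let $0\le\nu<1$, $\rho>0$, $\iota\in\{0,1\}$, $\delta=\cos\vartheta$, $\omega>r(\nu,\delta)$ and $\varepsilon>0$. For every large $n$ there are $y_0,\dots,y_n\in\mathcal C$ and a convex function $\varphi:H\to\mathbb R$ with the following properties.*

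(a) *$\|y_k\|\le\varepsilon$ for all $k$, and $\|y_n\|\ge n^{-\omega}$.*

(b) *$\varphi(0)=0$, $\varphi'$ is Lipschitz, $\|\varphi'\|\le\varepsilon$, and $\|\varphi'(y)-\varphi'(z)\|\le\varepsilon\|y-z\|^\nu$.*

(c) *With $h=\frac12\|\cdot\|^2+\varphi$, for $k<n$ and $v\in\mathcal C$,*
$$\langle h'(y_{k+1})-h'(y_k)+\rho y_k+\rho Jy_{k+\iota},v-y_{k+1}\rangle\ge0 .$$

*Proof.* Constants below do not depend on $n$.

*Step 1: a spiral.* Let $R_0=\cos(\vartheta/2)$. For $R\ge R_0$ close to $R_0$ put $\lambda=Re^{i\vartheta/2}$ and $\kappa=1-\operatorname{Re}\lambda$. At $R=R_0$ we have $\kappa=(1-\delta)/2\in(0,\frac12)$. Define
$$\begin{aligned}\Theta_R(\sigma)&=\int_\sigma^1\big[\delta^{-1}\operatorname{Re}(e^{i\vartheta}t^{\lambda-1})-t^{-2\kappa}\big]dt\\&=\frac{R-R_0}{\delta R(1-2\kappa)}+\frac{\sigma^{1-2\kappa}}{1-2\kappa}-\frac{\sigma^{1-\kappa}}{\delta R}\cos\Big(\frac\vartheta2+\operatorname{Im}\lambda\,\log\sigma\Big).\end{aligned}$$
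The integrand vanishes at $t=1$, so $\Theta_R(1)=\Theta_R'(1)=0$.

For $R=R_0$ we have
$$\Theta_{R_0}(\sigma)=\frac{\sigma^\delta}\delta\Big(1-\frac{f(\log\sigma)}{f(0)}\Big),\qquad f(y)=e^{\kappa y}\cos\Big(\frac\vartheta2+y\operatorname{Im}\lambda\Big),$$
and $f'(y)=-\sin(\vartheta/2)e^{\kappa y}\sin(y\operatorname{Im}\lambda)$. Hence $f(y)<f(0)$ for $y<0$, and $f''(0)<0$. So $\Theta_{R_0}>0$ on $(0,1)$ and $\Theta_{R_0}''(1)>0$.

For $R>R_0$ close to $R_0$, the explicit formula shows that $\Theta_R>0$ on an interval $[0,\sigma_1]$ independent of $R$. On $[\sigma_1,2]$ we have $\Theta_R\to\Theta_{R_0}$ in $C^2$. We may therefore fix $R>R_0$, $c_0>0$ and $\sigma_0\in(1,2)$ such that
$$0<\kappa<\tfrac12,\qquad\frac1{1-\nu}-\kappa<\omega,\qquad\Theta_R(\sigma)\ge2c_0(1-\sigma)^2\ \text{ on }[0,\sigma_0].$$

Let $\tau=\frac14\log\sigma_0$. Take a smooth nonzero $\chi\ge0$ supported in $[-\tau,\tau]$, and put
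$$\Gamma(t)=\big(t^{\lambda-1},\,t^{-\kappa}\chi(\cdot-\log t)\big)\in\mathcal C .$$
Then $\|\Gamma^{(j)}(t)\|\le Ct^{-\kappa-j}$ for $j\le2$. Moreover $\Gamma(t\sigma)=t^{-\kappa}U_t\Gamma(\sigma)$, where $U_t$ is a linear isometry commuting with $F$. Therefore
$$\int_s^t\langle F\Gamma(y),\Gamma(t)-\Gamma(y)\rangle\,dy=t^{1-2\kappa}\Theta(s/t),\tag{19}$$
where $\Theta-\Theta_R$ is the contribution of the second component. This contribution is quadratic in $\chi$ and is $O((1-\sigma)^2)$ on $[0,2]$. Multiplying $\chi$ by a small constant, we obtain $\Theta(\sigma)\ge c_0(1-\sigma)^2$ on $[0,\sigma_0]$.

*Step 2: discretization.* For $t\ge2$ set
$$x(t)=\int_{t-1}^t\Gamma,\qquad p(t)=\rho F\int_0^t\Gamma-(I+\iota\rho J)x(t),\qquad\Psi(t)=\int_2^t\langle p,x'\rangle .$$
Then, for $t\ge3$,
$$(x+p)(t)-(x+p)(t-1)=\rho x(t)+\rho Jx(t-\iota).\tag{20}$$
Integration by parts gives
$$\Delta(t,s):=\Psi(t)-\Psi(s)-\langle p(s),x(t)-x(s)\rangle=\int_s^t\langle p'(y),x(t)-x(y)\rangle\,dy .$$
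The norms of $x'$, $x-\Gamma$ and $p'-\rho F\Gamma$ are $O(t^{-\kappa-1})$, and that of $x'-\Gamma'$ is $O(t^{-\kappa-2})$. Hence $\Delta(t,s)$ differs from $\rho$ times (19) by

- at most $Ct^{-2\kappa-2}(t-s)^2$, if $t/2\le s\le2t$;
- at most $C\int_2^\infty y^{-2\kappa-1}dy$, if $2\le s\le t/2$.

Both bounds are $O((1-s/t)^2)$. Since $1-2\kappa>0$, for a large integer $t_0$ and $s,t\ge t_0$ we get
$$\Delta(t,s)\ge c_1t^{-1-2\kappa}(t-s)^2\ \ (s\le\sigma_0t),\qquad|\Delta(t,s)|\le C_1t^{-\kappa}s^{1-\kappa}\ \ (s>t).\tag{21}$$
The second bound follows directly from the integral for $\Delta$.

*Step 3: use of the constraint.* Enlarge $t_0$ so that $\log(t-2)-\tau\ge\log t-2\tau\ge0$ for $t\ge t_0$. Define
$$\psi_s(y)=\mathbf 1_{\{y\ge0\}}\min\{1,(\log s-2\tau-y)_+/\tau\},\qquad\zeta(s)=(0,C_2s^{1-\kappa}\psi_s),$$
where $C_2=(C_1+1)/\int\chi$.

The second component of $x(t)$ is nonnegative and is supported in $[\log(t-1)-\tau,\log t+\tau]$. Its integral is at least $t^{-\kappa}\int\chi$. Consequently:

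- $\zeta(t)$ is orthogonal to $x(t)$ and to $x(t-1)$;
- $\langle\zeta(t)-\zeta(t-1),v\rangle\ge0$ for $v\in\mathcal C$;
- $\langle\zeta(s),x(t)\rangle\ge0$ always, and $\langle\zeta(s),x(t)\rangle\ge(C_1+1)t^{-\kappa}s^{1-\kappa}$ if $s\ge\sigma_0t$.

Put $\pi=p-\zeta$. With (21), these facts give, for all $s,t\ge t_0$,
$$\begin{aligned}\widetilde\Delta(t,s)&:=\Psi(t)-\Psi(s)-\langle\pi(s),x(t)-x(s)\rangle\\&=\Delta(t,s)+\langle\zeta(s),x(t)\rangle\ge c_2\max\{s,t\}^{-1-2\kappa}(t-s)^2 .\end{aligned}$$
On $[t_0,t_0+n]$ we have $\|\pi\|\le Cn^{1-\kappa}\sqrt{\log n}$. Also $\|p'(s)\|\le Cs^{-\kappa}$, and $|\partial_s(s^{1-\kappa}\psi_s)|\le Cs^{-\kappa}$ on a set of measure $O(\log n)$, outside which it vanishes. Thus
$$\|\pi(t)-\pi(s)\|\le C\sqrt{\log n}\,\max\{s,t\}^{-\kappa}|t-s| .$$
With $\Lambda=C_3n\log n$ and $C_3$ large, it follows that
$$\widetilde\Delta(t,s)\ge\frac1{2\Lambda}\|\pi(t)-\pi(s)\|^2,\quad s,t\in[t_0,t_0+n].\tag{22}$$

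*Step 4: interpolation.* Inequality (22) is the condition for smooth convex interpolation [15], and we recall the construction. For integers $s\in[t_0,t_0+n]$ put
$$\tilde x_s=x(s)-\frac{\pi(s)}\Lambda,\qquad f_s(y)=\Psi(s)-\frac{\|\pi(s)\|^2}{2\Lambda}+\langle\pi(s),y-\tilde x_s\rangle .$$
Then (22) says that $f_t(\tilde x_t)\ge f_s(\tilde x_t)$. So the Moreau envelope
$$\varphi_0(y)=\min_z\Big\{\max_sf_s(z)+\frac\Lambda2\|y-z\|^2\Big\}$$
satisfies $\varphi_0'(x(t))=\pi(t)$ at these integers. It is convex, and its derivative is $\Lambda$-Lipschitz with values in the convex hull of the $\pi(s)$.

For $h_0=\frac12\|\cdot\|^2+\varphi_0$, identity (20) gives
$$h_0'(x(t-1))-h_0'(x(t))+\rho x(t)+\rho Jx(t-\iota)=\zeta(t)-\zeta(t-1).$$
By Step 3, the right side has nonnegative inner product with $v-x(t-1)$ for every $v\in\mathcal C$.

Finally, choose $\omega'$ with $\frac1{1-\nu}-\kappa<\omega'<\omega$, and put
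$$\varsigma=n^{-\omega'},\qquad y_k=\varsigma x(t_0+n-k),\qquad\varphi(y)=\varsigma^2\big(\varphi_0(y/\varsigma)-\varphi_0(0)\big).$$
Property (c) follows by homogeneity. Property (a) holds for large $n$, because $x$ is bounded and $x(t_0)\ne0$.

The derivative $\varphi'$ is $\Lambda$-Lipschitz and is bounded by $\varepsilon_n=Cn^{1-\kappa-\omega'}\sqrt{\log n}$. So its $\nu$-Hölder constant is at most $(2\varepsilon_n)^{1-\nu}\Lambda^\nu$. Both this quantity and $\varepsilon_n$ tend to zero by the choice of $\omega'$, which proves (b). □

**Theorem 6.1.** *Let $0\le\nu<1$, $\mu>0$ and $0<m\le L$, and let $\rho$ satisfy (6). In each case below there are a separable Hilbert space, a bounded set $D$, a problem satisfying Assumption 2.1 with constants $m,L$, a regular $\mu$-strongly convex $h$ with $\nu$-Hölder derivative on $D$, and a starting point, for which the stated equality holds.*

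(i) *If $m<L$, the problem can be taken classical and linear, with*
$$\limsup_{n\to\infty}\frac{\log\|u_n-u\|}{\log n}=-r(\nu,m/L).$$

(ii) *With a skew kernel that is not additive, one can have*
$$\limsup_{n\to\infty}\frac{\log\|u_n-u\|}{\log n}=-r(\nu,0).$$

*Proof.* By scaling we may take $m=\mu=1$. In case (i) let $\iota=0$ and $\cos\vartheta_j=1/L$. In case (ii) let $\iota=1$ and $\vartheta_j\to\pi/2$. Let $J_j$ be the operator $J$ for the angle $\vartheta_j$.

Apply Lemma 6.1 with
$$\omega_j=r(\nu,\cos\vartheta_j)+1/j,\qquad\varepsilon=\frac{2^{-j}}{1+\tan\vartheta_j}.$$
We obtain integers $n_j\to\infty$, functions $\varphi_j$ and points $y^j_k$.

Let $B$ be the Hilbert sum of countably many copies of $H$. Let $D$ be the product of the sets $\{y\in\mathcal C:\|y\|\le2^{-j}/(1+\tan\vartheta_j)\}$. Put
$$h(x)=\tfrac12\|x\|^2+\sum_j\varphi_j(x^j),\qquad u_0=(y_0^j)_j,\qquad\mathbf Jx=(J_jx^j)_j .$$
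The series of derivatives converges uniformly, so $h$ is regular. By Lemma 6.1(b), $h'$ is $\nu$-Hölder on $D$. Also $\|\mathbf Jw\|\le1$ on $D$.

In both cases take $b=0$, $g=0$ and $N=0$. In case (i) take
$$a(x,y)=\langle x+\mathbf Jx,y\rangle,\qquad w^*=0,\qquad\eta(v,w)=v-w .$$
In case (ii) let $w^*$ be a unit vector, and take
$$a(x,y)=\langle x,y\rangle,\qquad\eta(v,w)=\langle\mathbf Jw,v\rangle w^*=\langle\mathbf Jw,v-w\rangle w^* .$$
This kernel is skew and is linear in $v$, with $\xi=1$. In both cases Assumption 2.1 holds with $\alpha=1$, $\beta=L$ and $\gamma=\ell=m_0=0$, and the solution is $u=0$.

Problem (5) splits into the corresponding problems in the components, each of which has a unique solution. By Lemma 6.1(c), the $j$th component of $u_k$ equals $y^j_k$ for $k\le n_j$. Hence $\|u_{n_j}\|\ge n_j^{-\omega_j}$, which gives the lower bounds for the upper limits. The reverse inequalities follow from Theorems 5.1 and 4.1 and Lemma 4.2. □

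**Remark 6.1.** For additive kernels in general reflexive Banach spaces we have not determined the best gain. Theorems 4.1 and 6.1 place it between $1/(2K-1)$ and $m/L$. When $\rho\le\mu m/L^2$, these two numbers differ by a factor of at most $6$.
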